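# Reducing group lasso selection to a signal-plus-noise model for deterministic designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper shows how penalised regression with a fixed design reduces to a signal-plus-noise model. The noise is normal, the penalty is convex, coercive and additive over groups, and the columns are orthonormal within each group. For every such design and every signal, the fit lies within an explicit mean squared distance of a groupwise threshold estimator applied to a deterministic effective signal plus noise. The constant in the bound is optimal. The proof rests on a heat equation and uses no restricted eigenvalues.

For the group lasso with $r$ groups of fixed size, let $\rho\le 1/\log r$ be the coherence between groups, and let $l\ge1$ be the expected number of groups retained by the threshold estimator. If $\rho^2l\log r\to0$, the two estimators have asymptotically equal prediction errors, and their selections differ in $o(l)$ groups on average. The approximation of the fit needs this condition, up to the logarithm. Under an additional restricted isometry condition, the mirror effect of Marquis and Jansen is given by its signal-plus-noise formula at the effective signal, up to $o(l\log r)/n$.

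**Keywords**

Group lasso; Fixed design; Coherence; Mean field; Mirror effect; Degrees of freedom

## 1 Introduction

In high-dimensional regression, the lasso [20] and the group lasso [23] replace a combinatorial search over models by a convex problem. When the design is orthogonal, that problem splits into one thresholding operation per group. The prediction error and the expected numbers of false positives and false negatives are then sums of low-dimensional normal integrals. So is the mirror effect [10], the bias of Mallows' Cp caused by projecting the data onto a model selected from the same data.

Marquis and Jansen [14] developed the mirror effect for group selection in this signal-plus-noise setting. In their Section 5 they argue heuristically that a general design leads back to the same framework, and they leave the theory open. The present paper asks in what sense such a reduction holds.

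For random designs, much is known. State evolution describes the lasso by a denoising problem when the design is Gaussian [1, 7], and it extends to structured matrices with random signs [8]. First order expansions are available for sparse signals and random designs [3, 11].

For a given deterministic design, the theory consists mainly of bounds. Restricted eigenvalue and compatibility conditions yield rates [13]. They also identify the leading term of the error for strong signals when the shrinkage bias dominates [2, 22]. Results based on the coherence $\rho$, which is easy to compute, require at most about $1/\rho$ active variables [5, 21]. Since $\rho$ is at least of order $n^{-1/2}$ when there are twice as many covariates as observations, this limits the model size to about $\sqrt n$. Candès and Plan [6] pass that limit by drawing the support and the signs of the signal at random.

This paper keeps both the design and the signal deterministic. Each group is thresholded after subtracting the *expected* contribution of the other groups. The main result, Theorem 3.3, bounds the distance between this estimator and the penalised least squares estimator. It assumes normal noise, a convex coercive penalty and orthonormal columns within groups. It imposes nothing on the correlation between groups or on the signal.

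For the group lasso with groups of fixed size, Corollary 4.2 and Theorem 4.3 deduce that the two estimators have nearly the same prediction error and select nearly the same groups. Besides $\rho\log r\le 1$, they require that $\rho^2l\log r$ be small, where $l\ge1$ is the expected number of groups retained by thresholding. When $r$ is polynomial in $n$ and $\rho^2=O(\log n/n)$, this allows $l=o(n/\log^2n)$. Models of size proportional to $n$, which state evolution handles for random designs, are not covered.

The equations defining the effective signal are of the naive mean field type. Their accuracy for Bayesian posteriors has been studied in [12, 16], in terms of the sum of all squared correlations. Here each squared correlation is weighted by the probability that both groups are selected, which allows many more covariates than observations.

A second contribution is the method. The mean field value of the optimisation problem turns out to be a supersolution of the heat equation, and hence a bound on the true expected value (Proposition 3.4). This is an analogue, for minimisation instead of integration, of the Gaussian correlation inequality [19] and its recent non-symmetric versions [17, 24]. Those results are not used in the proofs.

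Section 2 fixes the model, and Section 3 presents the reduction. Section 4 develops it for the group lasso, and Section 5 applies it to the mirror effect. Section 6 illustrates sharpness. The two longer proofs are in the appendices.

## 2 Selection under a general design

### 2.1 The regression model

Let $Y=\mu+\varepsilon$, where $\mu\in\mathbb R^n$ is arbitrary. The non-random design $X=[X_1\ \cdots\ X_r]$ consists of $r\ge2$ groups of $w$ columns, and $m=rw$ may exceed $n$. Throughout, we assume the following.

**(A1)** The noise is $\varepsilon\sim N(0,I_n)$. Other variances are covered by rescaling.

**(A2)** Each group is orthonormalised: $X_j^TX_j=I_w$.

**(A3)** The penalty is $p(\beta)=\sum_jp_j(\beta_j)$. Each $p_j:\mathbb R^w\to[0,\infty]$ is convex and lower semicontinuous, with $p_j(0)=0$ and $p_j(b)\to\infty$ as $\|b\|\to\infty$.

The estimator is any
$$\widehat\beta\in\arg\min_\beta\ \tfrac12\|Y-X\beta\|^2+p(\beta).\tag{1}$$
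Its fit $X\widehat\beta$ is unique, and its prediction error is $\mathrm{PE}=n^{-1}E\|X\widehat\beta-\mu\|^2$.

Write $R=X^TX-I_m$, a matrix whose diagonal blocks vanish, and $\xi_j=X_j^T\varepsilon\sim N(0,I_w)$. The letter $Z$ denotes a standard normal vector of the appropriate dimension. For a set $A$ of groups, $X_A$ is the corresponding submatrix and $P_A$ is the orthogonal projection onto its column space.

### 2.2 Group lasso selection and the mirror effect

The group lasso has $p_j(b)=\lambda\|b\|$, with $\lambda>0$ fixed. It selects $S=\{j:\widehat\beta_j\ne0\}$.

We always take a measurable solution for which the vectors $X_j\widehat\beta_j$, $j\in S$, are linearly independent. Such a solution exists. Indeed, if $\sum_{j\in S}c_jX_j\widehat\beta_j=0$, then the coefficients $(1+tc_j)\widehat\beta_j$ leave the residual and the optimality conditions unchanged, and $t$ can be moved until a group vanishes. In particular, the requirement is automatic when the solution is unique.

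Following [14], but at fixed $\lambda$, the mirror effect of the projection $P_SY$ is
$$m_\lambda=n^{-1}E\left(\|P_S\varepsilon\|^2-w|S|\right).\tag{2}$$

## 3 The equivalent signal-plus-noise model

### 3.1 The effective signal

For an orthogonal design, (1) is solved by $\widehat\beta_j=\eta_j(X_j^TY)$, where $\eta_j(t)$ is the maximiser in
$$\varphi_j(t)=\max_b\left\{t^Tb-\tfrac12\|b\|^2-p_j(b)\right\}.$$
The function $\varphi_j$ is convex, and $\nabla\varphi_j=\eta_j$ is 1-Lipschitz. For the group lasso, $\eta_j(t)=\eta(t)=(1-\lambda/\|t\|)_+t$ and $\varphi_j=\frac12\|\eta\|^2$.

**Definition 3.1** An *effective signal* is a vector $\theta\in\mathbb R^m$ satisfying
$$\theta_j=X_j^T\Big(\mu-\sum_{h\ne j}X_hb_h\Big),\qquad b_j=E\,\eta_j(\theta_j+Z),\qquad j=1,\dots,r.\tag{3}$$
The associated threshold estimator is $\widetilde\beta_j=\eta_j(\theta_j+\xi_j)$.

Each $\widetilde\beta_j$ has exactly the distribution it would have in a signal-plus-noise model with signal $\theta$. In particular, $E\widetilde\beta=b$.

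To solve (3), define for $0\le\tau\le1$
$$F_\tau(\theta)=\sum_jE\varphi_j(\theta_j+\sqrt\tau Z),\qquad p^\tau(b)=F_\tau^*(b)-\tfrac12\|b\|^2,$$
where the star denotes the convex conjugate. Since $\nabla F_\tau$ is 1-Lipschitz, $p^\tau$ is convex, and $p^0=p$. Jensen's inequality and the Lipschitz bound give $F_0\le F_\tau\le F_0+\tau m/2$. Hence
$$p-\tau m/2\le p^\tau\le p.\tag{4}$$
Now let
$$G_\tau(y)=\max_b\left\{y^TXb-\tfrac12\|Xb\|^2-p^\tau(b)\right\}.\tag{5}$$
The maximum is attained, by (4) and (A3). A vector $b$ attains it if and only if $X^Ty-Rb\in\partial F_\tau^*(b)$, that is,
$$b=\nabla F_\tau(\theta),\qquad \theta=X^Ty-Rb.\tag{6}$$
In that case $F_\tau^*(b)=\theta^Tb-F_\tau(\theta)$, so
$$G_\tau(y)=F_\tau(\theta)+\tfrac12b^TRb.\tag{7}$$

**Lemma 3.2** *An effective signal exists. For the group lasso it is unique, it is continuous in $\lambda$, and it tends to $X^T\mu$ as $\lambda\to\infty$.*

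**Proof.** Equations (3) are (6) with $\tau=1$ and $y=\mu$, which gives existence.

Two maximisers $b,b'$ of (5) have $Xb=Xb'$. Therefore $\theta-\theta'=b-b'=\nabla F_1(\theta)-\nabla F_1(\theta')$. For the group lasso, $\nabla^2F_1\prec I$ because $\eta$ vanishes on a ball, so $\theta=\theta'$.

Finally, $G_1(\mu)\ge0$ and (4) give $\lambda\sum_j\|b_j\|\le(\|\mu\|^2+m)/2$. This yields the limit. Together with uniqueness and the continuity of (3), it also yields continuity in $\lambda$. □

### 3.2 Accuracy of the approximation

The interaction between groups is measured by
$$\mathcal E=E\,(\widetilde\beta-b)^TR(\widetilde\beta-b)=\sum_{j\ne h}E\,(\widetilde\beta_j-b_j)^TX_j^TX_h(\widetilde\beta_h-b_h).\tag{8}$$
Each term involves only two groups of the threshold estimator.

**Theorem 3.3** *(main result) Under (A1)–(A3), for every design, every $\mu$ and every effective signal,*
$$E\|X\widehat\beta-X\widetilde\beta\|^2\le\mathcal E.$$

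The theorem rests on the following inequality, proved in Appendix A.

**Proposition 3.4** *Under (A1)–(A3), $E\,G_0(\mu+\varepsilon)\le G_1(\mu)$.*

**Proof of Theorem 3.3.** Let $\ell(\beta)=Y^TX\beta-\frac12\|X\beta\|^2-p(\beta)$, whose maximum is $\ell(\widehat\beta)=G_0(Y)$. Convexity of $p$ and optimality of $\widehat\beta$ give
$$\tfrac12\|X\widehat\beta-X\widetilde\beta\|^2\le G_0(Y)-\ell(\widetilde\beta).$$
Substituting $X^TY=\theta+\xi+Rb$, we find
$$\ell(\widetilde\beta)=\sum_j\varphi_j(\theta_j+\xi_j)+\tfrac12b^TRb-\tfrac12(\widetilde\beta-b)^TR(\widetilde\beta-b).$$
By (7), $E\ell(\widetilde\beta)=G_1(\mu)-\mathcal E/2$. Proposition 3.4 completes the proof. □

## 4 The reduction for the group lasso

### 4.1 The size of the interaction

From here on, the penalty is that of the group lasso. Define
$$\widetilde S=\{j:\|\theta_j+\xi_j\|>\lambda\},\qquad q_j=P(j\in\widetilde S),\qquad N=|\widetilde S|,\qquad l=EN.$$
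Let $J_j=\nabla\eta(\theta_j+\xi_j)$. This matrix vanishes for $j\notin\widetilde S$. For $j\in\widetilde S$ it satisfies $0\preceq J_j\preceq I$ and $J_je_j=e_j$, where $e_j=\widetilde\beta_j/\|\widetilde\beta_j\|$.

The coherence is $\rho=\max_{j\ne h}\|X_j^TX_h\|_{\rm op}$. Put
$$L=\log(er),\qquad\delta=\rho^2\,l\,L.$$
Where indicated, we assume

**(A4)** $\rho\log r\le1$, $\ l\ge1$ and $\delta\le1$.

The notation $a\lesssim a'$ means $a\le C_wa'$, with $C_w$ depending on $w$ only.

**Lemma 4.1** *For every design,*
$$\mathcal E\le\sum_{j\ne h}\|X_j^TX_h\|_F^2\,(q_jq_h)^{1/(1+\rho)}.$$
*Under (A4), $\mathcal E\le e^2w\rho^2l^2$ and $EN^2\lesssim l^2$.*

**Proof.** We use two classical facts. First, let $\varepsilon_t=t\varepsilon+\sqrt{1-t^2}\,\varepsilon'$, with $\varepsilon'$ an independent copy of $\varepsilon$. Then Lipschitz functions satisfy [9]
$$\mathrm{cov}(f(\varepsilon),g(\varepsilon))=\int_0^1E\,\nabla f(\varepsilon)^T\nabla g(\varepsilon_t)\,dt.$$
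Second, let $\xi,\xi'$ be jointly normal standard vectors whose cross-covariance has operator norm at most $\rho$. Hypercontractivity [18] gives
$$P(\xi\in A,\ \xi'\in B)\le[P(\xi\in A)P(\xi'\in B)]^{1/(1+\rho)}.$$

By the first fact, the term $(j,h)$ in (8) equals
$$\int_0^1E\big\|J_j(\varepsilon)^{1/2}X_j^TX_hJ_h(\varepsilon_t)^{1/2}\big\|_F^2\,dt.$$
The squared norm is at most $\|X_j^TX_h\|_F^2$, and it vanishes unless both groups exceed the threshold. The second fact then gives the first claim.

By concavity and (A4), $\sum_jq_j^{1/(1+\rho)}\le l(r/l)^{\rho/(1+\rho)}\le el$. This gives the bound on $\mathcal E$, as well as $EN(N-1)\le e^2l^2$. □

### 4.2 The prediction error

Let $v(t)=E\|\eta(t+Z)-E\eta(t+Z)\|^2$ be the variance of group soft thresholding, and define
$$\mathrm{PE}_0=\frac1n\Big(\|\mu-Xb\|^2+\sum_jv(\theta_j)\Big).$$

**Corollary 4.2** *Under (A4), $E\|X\widehat\beta-X\widetilde\beta\|^2\lesssim\delta\,n\mathrm{PE}_0$ and*
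$$\left|\frac{\mathrm{PE}}{\mathrm{PE}_0}-1\right|\lesssim\sqrt\delta.$$

**Proof.** We have $E\|X\widetilde\beta-\mu\|^2=n\mathrm{PE}_0+\mathcal E$. Theorem 3.3 and the triangle inequality therefore give $|\sqrt{n\mathrm{PE}}-\sqrt{n\mathrm{PE}_0}|\le2\sqrt{\mathcal E}$. As $\mathcal E\lesssim\delta l/L$, it suffices to show $\sum_jv(\theta_j)\gtrsim l/L$.

Stein's lemma gives
$$q_j\le E\operatorname{tr}J_j=E\xi_j^T\widetilde\beta_j=E\xi_j^T(\widetilde\beta_j-b_j).$$
If $q_j>1/2$, this is at most $\sqrt{2wq_jv(\theta_j)}$. If $q_j\le1/2$, then $\|b_j\|^2\le q_jE\|\widetilde\beta_j\|^2$ implies $E\|\widetilde\beta_j\|^2\le2v(\theta_j)$, so it is at most $\big[2v(\theta_j)E\|\xi_j\|^2\mathrm I(j\in\widetilde S)\big]^{1/2}$. Summing, and using the Cauchy–Schwarz inequality and Lemma B.1,
$$l^2\le2\Big(wl+E\sum_{j\in\widetilde S}\|\xi_j\|^2\Big)\sum_jv(\theta_j)\lesssim lL\sum_jv(\theta_j).\qquad\square$$

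### 4.3 The selected groups

Under (A4), a set of $l$ groups may be linearly dependent, so close fits need not have close coefficients. The selections nevertheless agree.

**Theorem 4.3** *Under (A4), the symmetric difference of the two selections satisfies*
$$E|S\,\triangle\,\widetilde S|\lesssim\delta^{1/4}\,l.$$

The proof is in Appendix B. In particular, for any fixed set $A$ of groups,
$$E|S\cap A|=\sum_{j\in A}P(\|\theta_j+Z\|>\lambda)+O(\delta^{1/4}l).$$
Taking for $A$ the irrelevant groups, or the relevant ones, gives the expected numbers of false and true positives.

The quantity $l=l(\lambda)$ refers to the threshold estimator. It can also be controlled through the group lasso itself.

**Corollary 4.4** *There is a constant $c_w>0$ with the following property. Suppose that $\rho\log r\le1$, that $K\ge1$ and that $\rho^2KL\le c_w$. If the group lasso has $E|S|\le K$ at every level $\lambda'\ge\lambda$, then $l(\lambda)<2K$.*

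**Proof.** By Lemma 3.2, $l(\cdot)$ is continuous and vanishes at infinity. If $l(\lambda)\ge2K$, then $l(\lambda')=2K$ for some $\lambda'\ge\lambda$. At that level, Theorem 4.3 gives $E|S|\ge2K\{1-C_w(2c_w)^{1/4}\}$. This exceeds $K$ when $c_w$ is small, a contradiction. □

### 4.4 Strongly correlated designs

Without any bound on the coherence, a one-sided comparison remains. The group lasso never has more variance than soft thresholding with the same groupwise bias.

**Corollary 4.5** *Let $x=\mu-EX\widehat\beta$. For each $j$ there is a vector $\theta_j^\circ$ with $\theta_j^\circ-E\eta(\theta_j^\circ+Z)=X_j^Tx$, and*
$$E\|X\widehat\beta-EX\widehat\beta\|^2\le\sum_jv(\theta_j^\circ).$$

**Proof.** The optimality conditions give $\|X_j^T(Y-X\widehat\beta)\|\le\lambda$, with strict inequality for $Y$ near zero. Hence $\|X_j^Tx\|<\lambda$. Since $\frac12\|t\|^2-\varphi_j(t)\ge\lambda\|t\|-\lambda^2/2$, the function $\frac12\|\theta\|^2-F_1(\theta)-x^TX\theta$ is coercive. Its minimiser is the required $\theta^\circ$.

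Put $b^\circ=\nabla F_1(\theta^\circ)$ and $V=\sum_jv(\theta^\circ_j)$, so that $F_1(\theta^\circ)=(\|b^\circ\|^2+V)/2$. Then $X^Tx\in\partial p^1(b^\circ)$ and $p^1(b^\circ)=x^TXb^\circ-V/2$. Consequently $p^1(b)\ge x^TXb-V/2$ for all $b$, and (5) gives
$$2G_1(\mu)\le\|\mu-x\|^2+V=\|EX\widehat\beta\|^2+V.$$
The optimality conditions also give $2G_0(Y)=\|X\widehat\beta\|^2$. Now apply Proposition 3.4. □

## 5 The mirror effect beyond orthogonal designs

Projection involves the inverse of the selected Gram matrix. For a result at a single value of $\lambda$, we therefore add a restricted isometry condition.

**Corollary 5.1** *Consider a sequence of problems satisfying (A4), with $w$ fixed, $l\to\infty$ and $\delta\to0$. Suppose that $\max_{|A|\le s}\|X_A^TX_A-I\|_{\rm op}\to0$ for some $s$ with $s/l\to\infty$. Then*
$$n\,m_\lambda=\sum_{j=1}^rE\left[(\|Z\|^2-w)\,\mathrm I(\|\theta_j+Z\|>\lambda)\right]+o(l\log r).\tag{9}$$

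**Proof.** Theorem 4.3 gives $E|S|=l+o(l)$. Let $A=S$ when $|S|>s$, and $A=\emptyset$ otherwise. Then
$$E|A|\le E|S\setminus\widetilde S|+\left(EN^2\cdot E|S|/s\right)^{1/2}=o(l).$$
On $\{|S|\le s\}$ we have $\|P_S\varepsilon\|^2=(1+o(1))\sum_{j\in S}\|\xi_j\|^2$, uniformly. Applying Lemma B.1 to $A$, to $S$ and to $S\triangle\widetilde S$ yields
$$E\|P_S\varepsilon\|^2=E\sum_{j\in\widetilde S}\|\xi_j\|^2+o(lL).\qquad\square$$

For $w=1$, the sum in (9) is expression (10) of [14], with the deterministic threshold $\lambda$ and with $\theta$ in the role of the signal. A group with $\theta_j=0$ contributes $w[F_{\chi^2_w}(\lambda^2)-F_{\chi^2_{w+2}}(\lambda^2)]$, in agreement with their expression (17). The remainder is negligible when the sum has order $l\log r$, for instance when $\mu=0$ and $l\le r^a$ with $a<1$ fixed.

For the lasso, an averaged statement holds without the isometry condition. Let $w=1$, and let $\nu_\lambda=E\varepsilon^TP_SY$ be the degrees of freedom of the projection. Mikkelsen and Hansen [15, Theorem 3.2] prove that $\nu_\lambda-E|S|=-\lambda\,\partial_\lambda E|S|$ for every design. If (A4) holds at $\lambda_1<\lambda_2$, with values $l_i$ and $\delta_i$, then Theorem 4.3 gives
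$$\int_{\lambda_1}^{\lambda_2}\left(\nu_\lambda-E|S|\right)\frac{d\lambda}{\lambda}=l_1-l_2+O\big(\delta_1^{1/4}l_1+\delta_2^{1/4}l_2\big).$$

## 6 Illustration of sharpness

Let $X$ have full column rank and let $\lambda\downarrow0$. Since $\|\eta(t)-t\|\le\lambda$, equations (3) give $b\to(X^TX)^{-1}X^T\mu$. Moreover,
$$\widetilde\beta-b\to X^T\varepsilon,\qquad\widehat\beta-b\to(X^TX)^{-1}X^T\varepsilon,$$
uniformly in $\varepsilon$. Both sides of Theorem 3.3 then tend to $\|R\|_F^2$. The constant one is therefore optimal for every non-orthogonal design of full column rank.

Now take $w=1$, all correlations equal to $\rho\in(0,1)$, and $\mu$ in the column space of $X$. In the same limit $l\to m$, $n\mathrm{PE}_0\to m$ and
$$\frac{E\|X\widehat\beta-X\widetilde\beta\|^2}{n\mathrm{PE}_0}\to(m-1)\rho^2.$$
So the first bound in Corollary 4.2 has the right dependence on $\rho$ and $l$, up to the factor $L$.

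## 7 Conclusion

With normal noise, orthonormalised groups and a convex penalty satisfying (A3), penalised regression differs from a signal-plus-noise problem by at most a sum of pairwise covariances. For the group lasso with $\rho\log r\le1$, the reduction is accurate for the fit, the prediction error and the selection, up to model sizes of nearly $1/\rho^2$. To first order, the design acts only through the effective signal (3).

The results concern a fixed $\lambda$, and the effective signal depends on the unknown $\mu$. They identify the quantities that an information criterion should estimate under a general design. They do not by themselves provide a data-driven criterion.

## Appendices

## A Proof of Proposition 3.4

The idea is to show that $\partial_\tau G_\tau\ge\frac12\Delta G_\tau$, where $\Delta$ is the Laplacian in $y$.

First add $\alpha\|\beta\|^2/2$ to the penalty, with $\alpha>0$. Then $\nabla F_\tau$ is $(1+\alpha)^{-1}$-Lipschitz, so $p^\tau$ is strongly convex and (6) has a unique solution $b(\tau,y)$.

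For $\tau>0$, the function $F_\tau(\theta)$ is smooth and solves the heat equation. Its Hessian $J=\nabla^2F_\tau(\theta)$ is block diagonal, with $0\preceq J\preceq(1+\alpha)^{-1}I$. Put
$$H=J^{1/2},\qquad Q=HRH.$$
The diagonal blocks of $Q$ vanish, and
$$I+Q=(I-J)+HX^TXH\succ0.$$
Hence $I+JR$, which has the same determinant as $I+Q$, is invertible. The implicit function theorem applied to (6) shows that $b(\tau,y)$ is smooth, with
$$\nabla_yb=(I+JR)^{-1}JX^T=H(I+Q)^{-1}HX^T.$$

By (7), $G_\tau(y)=F_\tau(X^Ty-Rb)+\frac12b^TRb$. By (6), this expression is stationary in $b$. Therefore
$$\partial_\tau G_\tau=\tfrac12\operatorname{tr}J,\qquad\nabla_yG_\tau=Xb.$$
Differentiating once more,
$$\Delta G_\tau=\operatorname{tr}\left[(I+Q)^{-1}(J+Q)\right]=m-\operatorname{tr}\left[(I+Q)^{-1}(I-J)\right].$$
Since $I+Q\succ0$, we have $(I+Q)^{-1}\succeq I-Q$. Also $I-J\succeq0$, and $\operatorname{tr}[Q(I-J)]=0$ by the block structure. It follows that
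$$\Delta G_\tau\le m-\operatorname{tr}(I-J)=\operatorname{tr}J=2\,\partial_\tau G_\tau.\tag{10}$$

The function $G_\tau$ is convex in $y$, so (10) bounds its Hessian by $m$. Also $0\le\partial_\tau G_\tau\le m/2$, and (4) gives $0\le G_\tau-G_0\le\tau m/2$. Thus
$$g(\tau)=E\,G_\tau(\mu+\sqrt{1-\tau}\,\varepsilon)$$
is continuous on $[0,1]$ and can be differentiated under the expectation on $(0,1)$. Gaussian integration by parts gives $g'(\tau)=E(\partial_\tau G_\tau-\frac12\Delta G_\tau)\ge0$. So $g(0)\le g(1)$, which is the claim for the modified penalty.

Finally, let $\alpha\downarrow0$. The modified $G_0$ is non-negative and increases to the original $G_0$. The modified $F_1$ is at most the original $F_1$, so the same holds for $G_1$. Monotone convergence completes the proof. □

## B Proof of Theorem 4.3

### B.1 Two lemmas

**Lemma B.1** *Let $c=2w\log2+4\log r$. For any random set $A$ of groups, both $E\|P_A\varepsilon\|^2$ and $E\sum_{j\in A}\|\xi_j\|^2$ are at most $4+cE|A|$.*

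**Proof.** Since $E\exp(\chi_d^2/4)=2^{d/2}$, summing over all sets $B$ of groups gives
$$E\exp\{(\|P_A\varepsilon\|^2-c|A|)/4\}\le\sum_Br^{-|B|}\le e.$$
Jensen's inequality yields the first bound. For the second, use $\|\xi_j\|^2\le c+(\|\xi_j\|^2-c)_+$ and
$$E(\|\xi_j\|^2-c)_+\le4E\exp\{(\|\xi_j\|^2-c)/4\}=4/r.\qquad\square$$

**Lemma B.2** *Let $A$ and $B$ be disjoint sets of groups, and let $0\preceq W\preceq I$. Then*
$$|\operatorname{tr}[W(X_AX_A^T-P_A)]|\le w\rho|A|^{3/2},\qquad\operatorname{tr}(P_AP_B)\le4w\min\{|A|,\ \rho^2(|A|+|B|)^2\}.$$

**Proof.** The non-zero eigenvalues $\gamma_i$ of $X_AX_A^T$ number at most $w|A|$, and
$$\sum_i(\gamma_i-1)^2\le\|X_A^TX_A-I\|_F^2\le w\rho^2|A|^2.$$
The first bound follows because its left side is at most $\sum_i|\gamma_i-1|$.

For the second, write $P_A=P_A'+P_A''$, where the two projections correspond to $\gamma_i\ge1/2$ and $\gamma_i<1/2$. Then $P_A'\preceq2X_AX_A^T$ and $\operatorname{rank}P_A''\le4w\rho^2|A|^2$. Decomposing $P_B$ likewise,
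$$\operatorname{tr}(P_AP_B)\le\operatorname{rank}P_A''+\operatorname{rank}P_B''+4\|X_A^TX_B\|_F^2\le4w\rho^2(|A|+|B|)^2.$$
Also $\operatorname{tr}(P_AP_B)\le w|A|$. □

### B.2 The Jacobians of the two fits

The selections are read off from the Jacobians of the fits, which are compared by integration by parts. If $\rho=0$ the two estimators coincide, so assume $\delta>0$.

Let $d=X\widehat\beta-X\widetilde\beta$ and $U=S\cup\widetilde S$. By Theorem 3.3 and Lemma 4.1,
$$E\|d\|^2\lesssim\delta l/L.\tag{11}$$

The Jacobian of $X\widetilde\beta$ with respect to $\varepsilon$ is $\widetilde D=\sum_jX_jJ_jX_j^T$. The fit $X\widehat\beta=\nabla G_0(Y)$ is 1-Lipschitz, so almost surely it has a symmetric Jacobian $D$ with $0\preceq D\preceq I$. Moreover,
$$DX_j\widehat\beta_j=X_j\widehat\beta_j\quad(j\in S),\qquad D\preceq P_S.\tag{12}$$
For the first statement, replace $Y$ by $Y+tX_j\widehat\beta_j$ and $\widehat\beta_j$ by $(1+t)\widehat\beta_j$, with $t>-1$. This preserves the optimality conditions. For the second, the Lipschitz map $(I-P_A)X\widehat\beta$ vanishes on $\{S=A\}$, so its derivative vanishes almost everywhere on that set.

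By (12) and the linear independence in Section 2.2, $|S|\le\operatorname{tr}D$. Since $d=P_Ud$ and $E|U|\ge1$, Stein's lemma, Lemma B.1 and (11) give
$$|E\operatorname{tr}D-E\operatorname{tr}\widetilde D|=|E(P_U\varepsilon)^Td|\lesssim\sqrt{\delta l\,E|U|}.$$
As $\operatorname{tr}\widetilde D\le wN$, this implies $E|U|\lesssim l+\sqrt{\delta lE|U|}$. Hence
$$E|U|\lesssim l,\qquad|E\operatorname{tr}D-E\operatorname{tr}\widetilde D|\lesssim\sqrt\delta\,l.\tag{13}$$

### B.3 Localisation to the thresholded groups

Put $t=\delta^{1/4}/\sqrt L\le1$, and let $\psi(z)=\min\{1,(\|z\|-\lambda)_+/t\}$ and $\psi_j=\psi(\theta_j+\xi_j)$. The field $\psi(z)z/\|z\|$ has divergence at least $t^{-1}\mathrm I(\lambda<\|z\|<\lambda+t)$. Stein's lemma, the Cauchy–Schwarz inequality and Lemma B.1 therefore give
$$E\sum_{j\in\widetilde S}(1-\psi_j)\le t\,E\sum_{j\in\widetilde S}\|\xi_j\|\lesssim tl\sqrt L=\delta^{1/4}l.\tag{14}$$

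Let $\Psi(z)$ be either $\psi(z)I_w$ or $\psi(z)zz^T/\|z\|^2$. Both vanish for $\|z\|\le\lambda$. Both have Lipschitz constant $\lesssim1/t$, because $\psi(z)\le\|z\|/t$. Define
$$\Psi_j=\Psi(\theta_j+\xi_j),\qquad M=\sum_jX_j\Psi_jX_j^T.$$
Only the $N$ groups in $\widetilde S$ contribute to $M$ and to its derivative. In the squared Frobenius norm of $M$, a product of terms from two different groups carries a factor at most $\rho^2$. In that of $\nabla M$ it carries a factor at most $\rho^3$. Thus
$$E\|M\|_F^2+E\|\nabla M\|_F^2\lesssim t^{-2}E(N+\rho^2N^2)\lesssim l/t^2.$$

The second order Stein inequality [4] states that a Lipschitz field $f$ satisfies
$$E(\varepsilon^Tf-\operatorname{div}f)^2\le E\|f\|^2+E\|\nabla f\|_F^2.$$
Apply it to each row of $M$. With the divergence taken row by row, integration by parts and (11) give
$$\big|E\operatorname{tr}[M(D-\widetilde D)]\big|=\big|E\,d^T(M\varepsilon-\operatorname{div}M)\big|\lesssim\frac{l\sqrt\delta}{t\sqrt L}=\delta^{1/4}l.$$

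The trace of a product of two positive semidefinite matrices is non-negative, so $\operatorname{tr}(M\widetilde D)\ge\sum_j\operatorname{tr}(\Psi_jJ_j)$. For the two choices of $\Psi$, the terms of this sum are $\psi_j\operatorname{tr}J_j$ and $\psi_j$, respectively. Using (13), (14) and $\psi_j\le1$, we obtain
$$E\left[\operatorname{tr}D-\operatorname{tr}(DX_{\widetilde S}X_{\widetilde S}^T)\right]\lesssim\delta^{1/4}l,\tag{15}$$
$$E\sum_{j\in\widetilde S}\left(1-e_j^TX_j^TDX_je_j\right)\lesssim\delta^{1/4}l.\tag{16}$$

### B.4 Counting the differences

Define
$$\Gamma=w\rho N^{3/2}+4w\min\{N,\ \rho^2|U|^2\}.$$
The minimum is at most $N^{2/3}(\rho|U|)^{2/3}$. Hölder's inequality, Lemma 4.1 and (13) give
$$E\Gamma\lesssim\rho\,(EN\cdot EN^2)^{1/2}+(EN^2)^{1/3}(\rho E|U|)^{2/3}\lesssim\delta^{1/3}l.\tag{17}$$

First let $B=S\setminus\widetilde S$, and let $\Pi$ be the projection onto the span of the vectors $X_j\widehat\beta_j$, $j\in B$. Then $\operatorname{tr}\Pi=|B|$ and $\Pi\preceq P_B$. By (12), $\Pi\preceq D$. Lemma B.2 yields
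$$|B|\le\operatorname{tr}[D(I-P_{\widetilde S})]+\operatorname{tr}(P_BP_{\widetilde S})\le\operatorname{tr}D-\operatorname{tr}(DX_{\widetilde S}X_{\widetilde S}^T)+\Gamma.$$

Next let $A=\widetilde S\setminus S$. The terms in (16) are non-negative and $D\preceq P_S$, so
$$|A|\le\sum_{j\in\widetilde S}\left(1-e_j^TX_j^TDX_je_j\right)+\operatorname{tr}(P_SX_AX_A^T).$$
By Lemma B.2, the last trace is at most $\Gamma$.

Taking expectations and using (15), (16) and (17) gives $E|A|+E|B|\lesssim\delta^{1/4}l$. □
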